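# A proximal bundle method that separates the oracle complexities of the two terms of a nonconvex nonsmooth composite problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of $f+h$, where $f$ is convex, $h$ is lower-$C^2$, and each term is given by its own subgradient oracle. Pang, Wang and Meng proved convergence of a bundle method that calls both oracles at every iteration, assuming that its convexification parameter ends above an unknown threshold. We propose a modified method whose convex subproblem, assumed to be solved exactly, contains one log-determinant term for each function. If the initial level set is compact, all accumulation points are stationary without the threshold assumption. Under a Kurdyka–Łojasiewicz inequality with exponent $1/2$, convergence is linear in the number of oracle calls, null steps included. The main result is that the number of calls to each oracle is governed by the nonsmoothness of that term alone. Let both terms be $L$-Lipschitz and $\rho$-weakly convex, with initial gap $\Delta$. Suppose the subgradients of one term at $y$ lie within $w+2\rho\|y-x\|$ of a $d$-dimensional affine set depending only on $x$. With initial proximal parameter $4\rho$, an $\epsilon$-stationary point is found with $O\big((d+1+w^2/\epsilon^2)(\rho\Delta/\epsilon^2+\log^3(e+L/\epsilon))\big)$ calls to that term. This holds for both terms at once, and $d$ and $w$ need not be known. If $d\ge3$, $\epsilon$ is small, and $d\epsilon^2+w^2$ and $\rho\Delta$ are at most $L^2$, the leading term is optimal in high dimension, even among randomized methods that know the other term completely.

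**Keywords** Proximal bundle method · Nonconvex and nonsmooth · Composite optimization · Oracle complexity separation

**Mathematics Subject Classification** 65K05 · 90C26 · 90C60

## 1 Introduction

This article is concerned with the problem

$$\min_{x\in\mathbf R^N}\ \psi(x):=f(x)+h(x),\tag{1.1}$$

where $f:\mathbf R^N\to\mathbf R$ is convex and $h:\mathbf R^N\to\mathbf R$ is lower-$C^2$. We also write $\psi_1=f$ and $\psi_2=h$. Oracle $j$, called at $y$, returns $\psi_j(y)$ and one arbitrary subgradient of $\psi_j$ at $y$. The two oracles often differ greatly in cost and in the kind of nonsmoothness they describe.

**Example 1** (Regularized robust fitting) Let $h(x)=\frac1M\sum_{i=1}^M l_i(c_i(x))$, with convex $1$-Lipschitz losses $l_i:\mathbf R\to\mathbf R$ and smooth residuals $c_i$, and let $f$ be a nonsmooth regularizer. Each call to $h$ is a pass through the data.

**Example 2** (Exact penalization) The problem of minimizing a convex $f$ subject to smooth constraints $c_i(x)\le0$, $i=1,\dots,m$, leads to $h=\lambda\max\{0,c_1,\dots,c_m\}$ with $\lambda>0$. Here $h$ has kinks in at most $m$ directions at each point, while $f$ may have them in all directions.

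**Example 3** (Recourse costs) Let $f(x)=g(Cx)$ with $C\in\mathbf R^{d\times N}$, where the convex function $g$ is evaluated by solving a large linear program. Now $f$ is the expensive term with few nonsmooth directions.

Pang, Wang and Meng [21] treat (1.1) by combining the redistributed strategy of Hare and Sagastizábal [11] with a separate cutting plane model for each term. Their main result [21, Theorem 4.1] states that accumulation points are stationary if a level set is compact and the final convexification parameter exceeds the convexification threshold of $h$. The algorithm cannot check the second condition, no rate is given, and both oracles are called at every iteration.

Much more is known for a single oracle. Convergence results without a threshold condition appear in [12, 20], and rates for the sequence of serious steps in [1, 25]. For an $L$-Lipschitz, $\rho$-weakly convex function with initial gap $\Delta$, the bound $O(L^2\rho\Delta/\epsilon^4)$ is attained by subgradient and bundle methods [5, 17, 18], and Li and Pan [16] proved that it is optimal. Faster rates are available in low dimension [6] and for functions with few smooth pieces [19, 26]. When these methods are applied to the sum (1.1), the worse term dictates the number of calls to both oracles. The method of [17] admits an extra convex term, but keeps it exactly in every subproblem.

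Separate counts are known in convex optimization, through gradient sliding and its extensions [13, 14]. Dong et al. [9] minimize a sum of convex functions, each depending on a known set of coordinates, with a total number of calls nearly linear in the sum of their dimensions. Bundle methods that skip some evaluations are studied in [10, 24]. We know of no result that gives each term of (1.1) its own optimal count when both are nonsmooth black boxes.

We keep the two models of [21], and change the subproblem, the parameter updates and the rule for calling the oracles. The results concern this modified method, and they are as follows.

(i) Under the compactness assumption of [21], accumulation points are stationary with no threshold condition. If a Kurdyka–Łojasiewicz inequality with exponent $1/2$ holds at one of them, convergence is linear in the number of calls to either oracle. No piecewise smoothness is needed.

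(ii) The number of calls to each oracle is bounded in terms of the nonsmoothness of that term. The other term enters only through the common quantities $\rho$ and $\Delta$ and through additive logarithmic terms. For instance, suppose both terms are Lipschitz, the $c_i$ have bounded Lipschitz gradients, and the initial proximal parameter is $4\rho$. Then $h$ is called $O(\epsilon^{-3})$ times in Example 1 and $O(m\epsilon^{-2})$ times in Example 2, and $f$ is called $O(d\epsilon^{-2})$ times in Example 3. The other oracle is still called only $O(\epsilon^{-4})$ times.

(iii) In the parameter range stated in Sect. 5, both counts are optimal at once. Neither can be improved by randomization or by complete knowledge of the other term.

Several ingredients come from earlier work. The subproblem is a proximal relative of the method of inscribed ellipsoids [23], and Lemma 4.1 plays the role of its volume reduction inequality. Regularized log-determinant terms are used in [4, 15], and one barrier for each summand is used in [9]. Measuring nonsmoothness by the local variation of subgradients is in the spirit of [8]. The separation comes from giving the two barriers different weights, adapting these weights, and calling the oracles in the order of the weights.

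Section 2 collects definitions and analyzes the subproblem. Section 3 states the algorithm, and Sect. 4 proves the main theorem. Section 5 contains the lower bounds, and Sect. 6 concludes.

## 2 Preliminaries

This section introduces the measures of stationarity and nonsmoothness, and then the two models and the subproblem.

### 2.1 Concepts and properties

A function $\varphi$ is *$\rho$-weakly convex* if $\varphi+\frac\rho2\|\cdot\|^2$ is convex. A finite function on $\mathbf R^N$ is lower-$C^2$ if and only if each point has a neighborhood on which it is $\rho$-weakly convex for some $\rho$ [22, Theorem 10.33]. Since convexity is a local property, a single $\rho$ then serves on any given ball.

The subdifferential $\partial\varphi(x)$ is the convex subdifferential of $\varphi+\frac\rho2\|\cdot\|^2$ at $x$, shifted by $-\rho x$. It agrees with the limiting and Clarke subdifferentials, is locally bounded, and has closed graph. In (1.1), $\partial\psi=\partial f+\partial h$, and $x$ is *stationary* if $0\in\partial\psi(x)$.

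**Definition 2.1** Given $\rho>0$, a point $x$ is *$\epsilon$-stationary* if there is $\bar x$ with $\|\bar x-x\|\le\epsilon/\rho$ and $\operatorname{dist}(0,\partial\psi(\bar x))\le\epsilon$.

For $\rho$-weakly convex functions this is, up to an absolute factor in $\epsilon$, the Moreau envelope criterion of [5, 16].

**Definition 2.2** Let $d\ge0$ be an integer and $\beta,w\ge0$. The triple $(d,\beta,w)$ is a *profile* of $\varphi$ on $X\subseteq\mathbf R^N$ if for each $x\in X$ there is an affine set $V(x)$ of dimension at most $d$ such that

$$\operatorname{dist}(g,V(x))\le w+\beta\|y-x\|\qquad\text{for all }y\in X,\ g\in\partial\varphi(y).$$

Profiles are not an additional assumption. The triple $(N,0,0)$ is always a profile, and so is $(0,0,L)$ if subgradients are bounded by $L$. Structure gives better ones. A maximum of $k$ functions with $\beta$-Lipschitz gradients has the profile $(k-1,\beta,0)$: take for $V(x)$ the affine hull of their gradients at $x$. In Example 3, $f$ has the profile $(d,0,0)$.

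In Example 1, suppose $\|\nabla c_i\|\le L_h$ and each $\nabla c_i$ is $\beta$-Lipschitz. Then $h$ is $\beta$-weakly convex and has the profile

$$\big(d,\ \beta,\ L_h/\sqrt{d+1}\big)\qquad\text{for every }d.\tag{2.1}$$

Indeed, a subgradient at $y$ is within $\beta\|y-x\|$ of $Zs/M$, where $Z=[\nabla c_1(x),\dots,\nabla c_M(x)]$ and $\|s\|\le\sqrt M$. The $(d+1)$st singular value of $Z$ is at most $L_h\sqrt{M/(d+1)}$, so we may take for $V(x)$ the span of the leading $d$ left singular vectors.

### 2.2 Nonconvex setting and the subproblem

Let $\hat x$ be the stability center and let $\mu>0$. For $j=1,2$, the bundle of $\psi_j$ consists of triples $(y^i,\psi_j(y^i),g^i)$ with $g^i\in\partial\psi_j(y^i)$. They are indexed by disjoint, nonempty, finite sets $I_1$ and $I_2$. We convexify each term by adding $\frac\mu2\|\cdot-\hat x\|^2$. For $i\in I_j$, the resulting slope and linearization error are

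$$G^i=g^i+\mu(y^i-\hat x),\qquad e^i=\psi_j(\hat x)-\psi_j(y^i)-\langle g^i,\hat x-y^i\rangle+\frac\mu2\|y^i-\hat x\|^2.$$

The algorithm maintains the safeguard

$$e^i\ge\frac\mu4\|y^i-\hat x\|^2\qquad\text{for all }i\in I_1\cup I_2,\tag{2.2}$$

which is of the kind used in [12, 21].

Let $\tau_1,\tau_2>0$ be weights, and let $J=\operatorname{diag}(1,\dots,1,0)$ have order $N+1$. For $i\in I_j$ and an invertible matrix $A$ of order $N+1$, put

$$a^i=\Big(\frac{G^i}{\sqrt{\mu\tau_j}},\,-1\Big),\qquad H(A)=\frac12\|AJ\|_F^2-\frac N2-\log|\det A|.$$

The subproblem, in the variables $p\in\mathbf R^N$, $r_1,r_2\in\mathbf R$ and $A_1,A_2$, is

$$\begin{aligned}\Phi:=\min\quad&r_1+r_2+\mu\|p\|^2+\tau_1H(A_1)+\tau_2H(A_2)\\ \text{s.t.}\quad&\langle G^i,p\rangle-e^i+\tau_j\|A_ja^i\|\le r_j,\qquad i\in I_j,\ j=1,2.\end{aligned}\tag{2.3}$$

It depends on $A_j$ only through $A_j^TA_j$. We may therefore restrict $A_j$ to be symmetric positive definite, and then (2.3) is a convex program. Without the matrix terms it is a two-model quadratic program as in [21].

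With $u_j=(\sqrt{\mu/\tau_j}\,p,\ r_j/\tau_j)$, the constraints read

$$\langle a^i,u_j\rangle+\|A_ja^i\|\le e^i/\tau_j.\tag{2.4}$$

Thus an ellipsoid centered at $u_j$ must lie in the scaled epigraph of the $j$th model.

Call $\alpha=(\alpha^i)\ge0$ *admissible* if $\sum_{i\in I_j}\alpha^i=1$ for $j=1,2$. For such $\alpha$, define

$$\hat G=\sum_{i\in I_1\cup I_2}\alpha^iG^i,\qquad\hat e=\sum_{i\in I_1\cup I_2}\alpha^ie^i,\qquad R_j(\alpha)=\inf_A\Big\{\sum_{i\in I_j}\alpha^i\|Aa^i\|+H(A)\Big\},$$

$$\Theta(\alpha)=-\hat e-\frac{\|\hat G\|^2}{4\mu}+\tau_1R_1(\alpha)+\tau_2R_2(\alpha).$$

**Lemma 2.1** *Problem (2.3) has a solution and admissible Lagrange multipliers $\alpha$. For $i\in I_j$, put*

$$\xi^i=\frac{A_ja^i}{\|A_ja^i\|},\qquad\omega^i=\alpha^i\|A_ja^i\|,\qquad\nu_j=\sum_{i\in I_j}\omega^i,\qquad S_j=A_jJA_j^T,$$

*and let $\delta=\hat e+\|\hat G\|^2/(2\mu)$. Then:*

*(i) $p=-\hat G/(2\mu)$, and $A_j$ attains $R_j(\alpha)\ge1$. Moreover $\Phi=\Theta(\alpha)\ge\Theta(\tilde\alpha)$ for every admissible $\tilde\alpha$.*

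*(ii) $S_j+\sum_{i\in I_j}\omega^i\xi^i(\xi^i)^T=I$. In particular, $\nu_j=N+1-\operatorname{tr}S_j\le N+1$.*

*(iii) $\delta=\hat e+2\mu\|p\|^2$ and $r_1+r_2=-\delta+\tau_1\nu_1+\tau_2\nu_2$.*

*Proof* Let $\mathbf e_k$ denote the coordinate vectors, and let $a$ have last entry $-1$. Hadamard's inequality gives $|\det A|\le\|Aa\|\prod_{k\le N}\|A\mathbf e_k\|$, so

$$\|Aa\|+H(A)\ge\big(\|Aa\|-\log\|Aa\|\big)+\sum_{k\le N}\Big(\tfrac12\|A\mathbf e_k\|^2-\tfrac12-\log\|A\mathbf e_k\|\Big)\ge1.$$

Taking $a=\sum_{i\in I_j}\alpha^ia^i$ shows that $R_j\ge1$. The same inequality shows that, on sublevel sets of its left side, $A$ is bounded and $|\det A|$ is bounded away from zero. Bounding each $r_j$ from below by one of its constraints, we see that the feasible sublevel sets of (2.3) are compact. Hence a solution exists.

Slater's condition holds for large $r_j$, so multipliers exist and there is no duality gap. The Lagrangian has a finite infimum only for admissible multipliers, and this infimum is $\Theta$. This gives (i).

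For an arbitrary matrix $E$, differentiate the function defining $R_j$ along $(I+tE)A_j$ at $t=0$. We obtain

$$\sum_{i\in I_j}\omega^i\langle\xi^i,E\xi^i\rangle+\operatorname{tr}(ES_j)-\operatorname{tr}E=0,$$

which is (ii). Finally, (iii) follows by summing the complementarity conditions. □

We call $\delta$ the *predicted decrease*. The number $\nu_j$ is a computable effective dimension of the $j$th model. The next lemma bounds it by the profile of $\psi_j$ alone.

**Lemma 2.2** *Assume (2.2), and let $X$ contain $\hat x$ and all points $y^i$.*

*(i) For every profile $(d,\beta,w)$ of $\psi_j$ on $X$,*

$$\nu_j\le d+1+\frac{w}{\sqrt{\mu\tau_j}}+2\Big(1+\frac\beta\mu\Big)\sqrt{\frac\delta{\tau_j}}.$$

*(ii) If $\|g^i\|\le L$ for all $i\in I_j$, then*

$$R_j(\alpha)\le\nu_j\Big(1+\frac12\log\Big(1+\frac{2L^2+8\mu\delta}{\mu\tau_j}\Big)\Big).$$

*Proof* We drop the index $j$, and all sums run over $I_j$. By (2.2),

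$$\sum\alpha^i\|y^i-\hat x\|^2\le4\delta/\mu.\tag{2.5}$$

(i) Let $W$ be the linear span of $\{(v/\sqrt{\mu\tau},-1):v\in V(\hat x)\}$. Its dimension is at most $d+1$. Each $a^i$ differs from an element of $W$ by a vector $c^i=Jc^i$ with

$$\|c^i\|\le\frac{w+(\beta+\mu)\|y^i-\hat x\|}{\sqrt{\mu\tau}}.$$

Since $S\preceq I$, we have $\|Ac^i\|\le\|c^i\|$. Let $\Pi$ be the orthogonal projector onto $AW$. Lemma 2.1(ii) gives $\sum\omega^i\|\Pi\xi^i\|^2\le d+1$. Also

$$\sum\omega^i\|(I-\Pi)\xi^i\|^2\le\sum\omega^i\|(I-\Pi)\xi^i\|=\sum\alpha^i\|(I-\Pi)Ac^i\|\le\sum\alpha^i\|c^i\|.$$

Add the two estimates, and apply the Cauchy–Schwarz inequality and (2.5).

(ii) Lemma 2.1(ii) can be rewritten as

$$(A^TA)^{-1}=J+\sum\frac{\alpha^i}{\|Aa^i\|}\,a^i(a^i)^T.$$

The last diagonal entry of this matrix is $\pi=\|A^{-T}\mathbf e_{N+1}\|^2=\sum\alpha^i/\|Aa^i\|$. From $1=|\langle A^{-T}\mathbf e_{N+1},Aa^i\rangle|\le\sqrt\pi\,\|Aa^i\|$ we get $\pi\le\sqrt\pi$. Hence $\pi\le1$ and $\|Aa^i\|\ge1$.

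The Schur complement of $\pi$ is therefore $I+Y$ with $0\preceq Y\preceq\sum\alpha^iG^i(G^i)^T/(\mu\tau)$. By (2.5), $\operatorname{tr}Y\le(2L^2+8\mu\delta)/(\mu\tau)$.

The leading $N\times N$ block of $A^TA$ is $(I+Y)^{-1}$, so $\operatorname{tr}S=\operatorname{tr}(I+Y)^{-1}$. Thus $\nu-1=\sum_k y_k/(1+y_k)$, where the $y_k$ are the eigenvalues of $Y$. Since $\log(1+y)\le\frac y{1+y}(1+\log(1+y))$ for $y\ge0$,

$$-2\log|\det A|=\log\pi+\log\det(I+Y)\le(\nu-1)\big(1+\log(1+\operatorname{tr}Y)\big).$$

Finally, $R=\nu+\frac12\operatorname{tr}S-\frac N2-\log|\det A|=\frac{\nu+1}2-\log|\det A|$, and (ii) follows. □

## 3 The proximal bundle algorithm

The weights have the form $\tau_j=\sigma/K_j$. The common level $\sigma$ decreases with the predicted decrease, and $K_j$ is a running estimate of the effective dimension of $\psi_j$. We write $\hat g_j$ for the stored subgradient of $\psi_j$ at $\hat x$, and $\hat g=\hat g_1+\hat g_2$.

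**Algorithm 1** (Proximal bundle method with separated oracle calls)

**Step 0 (Initialization).** Choose $x^0$, $\mu_0>0$ and $\mathrm{tol}\ge0$. Call both oracles at $x^0$. Set $\hat x=x^0$, $\mu=\mu_0$ and $K_1=K_2=1$.

**Step 1 (Restart).** Reduce each bundle to its element at $\hat x$. If $\hat g=0$, stop. Otherwise set $\sigma=\|\hat g\|^2/(2\mu)$.

**Step 2 (Subproblem and stopping test).** Solve (2.3) with $\tau_j=\sigma/K_j$, and compute $\delta$, $\nu_1$, $\nu_2$. If $\delta\le\mathrm{tol}$, stop. Otherwise put $q=\sqrt{\delta/\sigma}$.

**Step 3 (Update of the weights).** If $\nu_j>(1+q)K_j$ for some $j$, double that $K_j$ and go to Step 1. Otherwise, if $q<5$, declare a *reduction step*, replace $\sigma$ by $\sigma/4$ and go to Step 2.

**Step 4 (Oracle calls).** Put $z=\hat x+p$. Take the two indices in order of decreasing $K_j$, with ties broken arbitrarily. For the current index $j$, call oracle $j$ at $z$ and test

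$$\psi_j(z)+\frac\mu2\|p\|^2\le\psi_j(\hat x)+r_j.\tag{3.1}$$

At the first failure, declare a *null step of index $j$* and make no further call. If both tests hold, declare a *serious step* and set $\hat x=z$.

**Step 5 (Update of the bundles and of $\mu$).** Keep the elements with $\alpha^i>0$, the elements at $\hat x$, and those just computed. Recompute $G^i$ and $e^i$. If (2.2) fails, double $\mu$ and go to Step 1. Otherwise go to Step 2.

**Remark 3.1** Each execution of Step 2 begins an *iteration*, and the iterations between two restarts form a *run*. Within a run, $\mu$, $K_1$ and $K_2$ are constant. Condition (2.2) holds at every iteration, and $\delta=\sigma$ at the first iteration of a run. Restarts and reduction steps call no oracle. For a fixed solution of (2.3), the optimality conditions are $(N+2)^2$ linear equations in the active multipliers. By Carathéodory's theorem, the two bundles together can be kept to $(N+2)^2+4$ elements.

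Let $\mathcal T=\{x:\psi(x)\le\psi(x^0)\}$. Let $X$ be the union of the closed balls with center $x\in\mathcal T$ and radius $\|g\|/\mu_0$, where $g\in\partial\psi(x)$.

**Assumption 3.1** There are finite constants $\Delta$, $L$, $\rho$ such that $\psi(x^0)-\inf\psi\le\Delta$ and, for $j=1,2$, all $y,z\in X$ and all $g\in\partial\psi_j(y)$,

$$\|g\|\le L,\qquad\psi_j(z)\ge\psi_j(y)+\langle g,z-y\rangle-\frac\rho2\|z-y\|^2.$$

If $\mathcal T$ is compact, then $X$ is bounded and the assumption holds by Sect. 2.1. It is thus implied by [21, Assumption 3.1]. It also holds if $\psi$ is bounded below and both terms are globally Lipschitz and weakly convex. We impose it throughout Sects. 3 and 4, and put

$$\bar\mu=\max\{\mu_0,4\rho\},\qquad\kappa=\bar\mu/\mu_0.$$

**Lemma 3.1** *Algorithm 1 has the following properties.*

*(i) All centers lie in $\mathcal T$ and all trial points lie in $X$. A serious step decreases $\psi$ by at least $\delta/2$. Whenever Step 4 is reached, $\delta\le8L^2/\mu$.*

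*(ii) Always $\mu\le\bar\mu$ and $K_j\le2(N+1)$. Hence there are finitely many restarts.*

*(iii) If $\mathrm{tol}>0$, then $\sigma>\mathrm{tol}/100$ whenever Step 3 is reached. For every profile $(d,\beta,w)$ of $\psi_j$ on $X$,*

$$K_j\le\max\Big\{4(d+1),\ 8\Big(1+\frac\beta{\mu_0}\Big)^2,\ \frac{800w^2}{\mu_0\,\mathrm{tol}}\Big\}.\tag{3.2}$$

*If $w=0$, then (3.2) without its last entry also holds for $\mathrm{tol}=0$.*

*Proof* (i) In Step 4 we have $q\ge5$ and $\tau_j\nu_j\le(1+q)\sigma\le\delta/4$. By Lemma 2.1(iii), $r_1+r_2\le-\delta/2$. Adding the two tests (3.1) gives the decrease at a serious step, so the centers stay in $\mathcal T$.

The cuts at $\hat x$ give $r_1+r_2\ge\langle\hat g,p\rangle$, and therefore

$$2\mu\|p\|^2\le\delta\le2\|\hat g\|\,\|p\|.$$

Hence $\|p\|\le\|\hat g\|/\mu$, so $z\in X$ and $\delta\le2\|\hat g\|^2/\mu\le8L^2/\mu$.

(ii) Assumption 3.1 gives $e^i\ge\frac{\mu-\rho}2\|y^i-\hat x\|^2$, so $\mu$ is doubled only when $\mu<2\rho$. The parameter $K_j$ is doubled only when $K_j<\nu_j\le N+1$.

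(iii) A run that does not stop at once begins with $\sigma=\delta>\mathrm{tol}$. A reduction is made only when $25\sigma>\delta>\mathrm{tol}$. This proves the bound on $\sigma$.

Put $b=1+\beta/\mu_0$. Lemma 2.2(i) gives

$$\nu_j\le d+1+w\sqrt{K_j/(\mu_0\sigma)}+2b\sqrt{K_j}\,q.$$

The right side is at most $(1+q)K_j$ as soon as $K_j\ge\max\{2(d+1),4b^2,4w^2/(\mu_0\sigma)\}$. So $K_j$ is doubled only below this value, and (3.2) follows. □

The next lemma justifies the stopping test. It does not require $\mu$ to exceed $\rho$, and this is why no threshold condition is needed later.

**Lemma 3.2** *At every iteration there is a point $\bar x$ with*

$$\|\bar x-\hat x\|\le\sqrt{\delta/\mu_0},\qquad\operatorname{dist}(0,\partial\psi(\bar x))\le8\bar\mu\sqrt{\delta/\mu_0},\qquad\psi(\hat x)-\psi(\bar x)\le4\kappa\delta.$$

*Proof* Let $z\in X$ and $i\in I_j$. By the definitions of $G^i$ and $e^i$,

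$$\psi_j(y^i)+\langle g^i,z-y^i\rangle=\psi_j(\hat x)-e^i+\langle G^i,z-\hat x\rangle+\frac\mu2\|z-y^i\|^2-\frac\mu2\|z-\hat x\|^2.$$

By (2.2), $\frac\rho2\|z-y^i\|^2\le\rho\|z-\hat x\|^2+4\rho e^i/\mu$. Apply Assumption 3.1 and sum with the weights $\alpha^i$ over both bundles. This gives

$$\psi(z)\ge\psi(\hat x)-(1+4\rho/\mu)\hat e+\langle\hat G,z-\hat x\rangle-(\mu+2\rho)\|z-\hat x\|^2.$$

Since $\langle\hat G,z-\hat x\rangle\ge-\|\hat G\|^2/(2\mu)-\frac\mu2\|z-\hat x\|^2$, we obtain

$$\psi(z)\ge\psi(\hat x)-2\kappa\delta-2\bar\mu\|z-\hat x\|^2.\tag{3.3}$$

This also holds for $z\notin X$, where $\psi(z)>\psi(\hat x)$.

Let $\bar x$ minimize $\psi+4\bar\mu\|\cdot-\hat x\|^2$. Then $\psi(\bar x)+4\bar\mu\|\bar x-\hat x\|^2\le\psi(\hat x)$. Together with (3.3) at $z=\bar x$, this gives the first and third estimates. The second follows from $8\bar\mu(\hat x-\bar x)\in\partial\psi(\bar x)$. □

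## 4 The convergence theory

We follow the potential

$$P:=\frac\Phi\sigma=-\frac1\sigma\Big(\hat e+\frac{\|\hat G\|^2}{4\mu}\Big)+\frac{R_1(\alpha)}{K_1}+\frac{R_2(\alpha)}{K_2}.\tag{4.1}$$

The quantity in parentheses lies between $\delta/2$ and $\delta$. In the next two lemmas, a prime refers to the following iteration, which is assumed to belong to the same run.

The first lemma is the source of the separation. Although the two models are coupled through $p$, the gain from a null step depends only on the weight of the term that failed its test.

**Lemma 4.1** *After a null step of index $j$, we have $P'\ge P+1/(32K_j)$.*

*Proof* For each $k\in\{1,2\}$, write $u_k'-u_k=A_k^Tv_k$. Take the polar decomposition $A_k'A_k^{-1}=O_k(I+E_k)$, where $O_k$ is orthogonal and $I+E_k$ is symmetric positive definite.

If $i\in I_k$ and $\alpha^i>0$, then constraint (2.4) is active, and it is retained in the next subproblem. Subtracting its two instances and dividing by $\|A_ka^i\|$ gives $\langle\xi^i,v_k\rangle+\|(I+E_k)\xi^i\|\le1$. Hence

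$$\zeta^i:=-\langle\xi^i,v_k\rangle-\langle\xi^i,E_k\xi^i\rangle\ge0.$$

Below, sums over $I_k$ are restricted to these indices.

We compute the change in the objective of (2.3). Since $2\mu p=-\hat G$,

$$\sum_k(r_k'-r_k)+2\mu\langle p,p'-p\rangle=-\sum_k\tau_k\sum_{i\in I_k}\omega^i\langle\xi^i,v_k\rangle.$$

For each $k$ we have $\mu\|p'-p\|^2=\tau_k\langle v_k,S_kv_k\rangle$. By Lemma 2.1(ii),

$$\begin{aligned}H(A_k')-H(A_k)&=\operatorname{tr}(E_kS_k)+\tfrac12\operatorname{tr}(E_kS_kE_k)-\log\det(I+E_k)\\&\ge\operatorname{tr}E_k-\sum_{i\in I_k}\omega^i\langle\xi^i,E_k\xi^i\rangle-\log\det(I+E_k).\end{aligned}$$

Adding these relations yields $\Phi'-\Phi\ge\tau_1Q_1+\tau_2Q_2$, where

$$Q_k=\sum_{i\in I_k}\omega^i\zeta^i+\tfrac12\langle v_k,S_kv_k\rangle+\big[\operatorname{tr}E_k-\log\det(I+E_k)\big].$$

All three terms of $Q_k$ are nonnegative. It remains to show $Q_j\ge1/32$, and we now drop the index $j$.

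Let $G$, $e$, $a$ belong to the new cut. Since (3.1) failed,

$$\tau\langle a,u\rangle-e=\langle G,p\rangle-r-e=\psi_j(z)-\psi_j(\hat x)+\frac\mu2\|p\|^2-r>0.$$

The next solution satisfies (2.4) for this cut. With $\xi=Aa/\|Aa\|$, it follows that $\langle\xi,v\rangle+\|(I+E)\xi\|<0$. Thus $\|v\|>1-\|E\|_F$.

On the other hand, Lemma 2.1(ii) gives

$$v=Sv-\sum\omega^i\zeta^i\xi^i-\sum\omega^i\langle\xi^i,E\xi^i\rangle\xi^i.$$

The first term has norm at most $\sqrt{2Q}$, because $0\preceq S\preceq I$. The second has norm at most $Q$. For a unit vector $b$, the inner product of the third term with $b$ is at most

$$\Big(\sum\omega^i\|E\xi^i\|^2\Big)^{1/2}\Big(\sum\omega^i\langle\xi^i,b\rangle^2\Big)^{1/2}\le\|E\|_F.$$

Consequently,

$$1<\sqrt{2Q}+Q+2\|E\|_F.$$

The inequality $t-\log(1+t)\ge t^2/(2+2|t|)$ for $t>-1$ gives $Q\ge\|E\|_F^2/(2+2\|E\|_F)$. If $Q<1/32$, then $\|E\|_F<1/3$, and we get $1<\frac14+\frac1{32}+\frac23$, which is false. □

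**Lemma 4.2** *After a serious step, $P'\ge P-3q^2$. After a reduction step, $P'\ge P-77$.*

*Proof* The old multipliers $\alpha$, extended by zero, are admissible for the next subproblem. So $\Phi'\ge\Theta'(\alpha)$ by Lemma 2.1(i).

After a serious step, for $i\in I_j$,

$$(G^i)'=G^i-\mu p,\qquad(e^i)'=e^i+\psi_j(z)-\psi_j(\hat x)-\langle G^i,p\rangle+\frac\mu2\|p\|^2.$$

All slopes are shifted by the same vector. Hence $(a^i)'=Ta^i$ for a shear $T$, depending only on $j$, with $TJ=J$ and $\det T=1$. Since $H(AT)=H(A)$, the value $R_j(\alpha)$ is unchanged.

The aggregate slope changes from $-2\mu p$ to $-4\mu p$, and the aggregate error increases by $\psi(z)-\psi(\hat x)+3\mu\|p\|^2$. Therefore

$$\Theta'(\alpha)-\Theta(\alpha)=\psi(\hat x)-\psi(z)-6\mu\|p\|^2\ge-3\delta.$$

After a reduction step, $(a^i)'=2Ta^i$ with $T=\operatorname{diag}(1,\dots,1,\frac12)$. Since $\|A(a^i)'\|\ge\|ATa^i\|$ and $H(A)=H(AT)-\log2$, we have $R_j'(\alpha)\ge R_j(\alpha)-\log2$. By (4.1), $P'\ge P-3q^2-2\log2\ge P-77$. □

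**Lemma 4.3** *Consider one run, and put*

$$\lambda(\sigma)=1+\frac12\log\Big(1+\frac{402\max\{K_1,K_2\}L^2}{\mu_0\sigma}\Big).$$

*(i) At its first iteration, $P\ge-1$. At a null or serious step, $P\le4\lambda(\sigma)^2$. At a reduction step, $P\le12\lambda(\sigma)$.*

*(ii) Let $n'\le n''$ be iterations of the run. Among the iterations $n',\dots,n''-1$, let $\mathcal S$ be the set of serious steps and $k$ the number of reduction steps. Then the number of calls to oracle $j$ in these iterations is at most*

$$32K_j\Big(P_{n''}-P_{n'}+4\sum_{n\in\mathcal S}q_n^2+77k\Big).\tag{4.2}$$

*Proof* (i) The first claim follows from (4.1), $R_j\ge1$ and $\delta=\sigma$.

Throughout the run, $\sigma\le2L^2/\mu$. By Lemma 3.1(i) and Step 3, we therefore have $\delta\le50L^2/\mu$ and $\nu_j\le(1+q)K_j$ at every null, serious or reduction step. Lemma 2.2(ii) and (4.1) give

$$P\le-q^2/2+2(1+q)\lambda(\sigma).$$

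The right side is at most $2\lambda+2\lambda^2\le4\lambda^2$, and it is at most $12\lambda$ if $q<5$.

(ii) Suppose oracle $j$ is called in a null step. By the order of calls in Step 4, that null step has an index $j'$ with $K_{j'}\le K_j$. By Lemma 4.1, it increases $P$ by at least $1/(32K_j)$, and no null step decreases $P$.

By Lemma 4.2, the number of such calls is at most (4.2) with $3$ in place of $4$. The remaining calls occur at serious steps, and $|\mathcal S|\le\sum_{n\in\mathcal S}q_n^2$. □

We can now prove the main theorem. Let $\hat x_n$ be the center at iteration $n$. Let $\mathcal N_j(n)$ be the number of calls to oracle $j$ before that iteration, and $\mathcal N_j$ the total number. The letter $C$ denotes absolute constants.

**Theorem 4.1** *Consider Algorithm 1 with any $\mu_0>0$, and let Assumption 3.1 hold.*

*(i) Let $\mathrm{tol}=0$. If there are finitely many serious steps, the last center is stationary. Otherwise, every accumulation point of the centers is stationary.*

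*(ii) Let $\mathrm{tol}>0$. Then the algorithm stops. For both $j=1$ and $j=2$, and for every profile $(d,\beta,w)$ of $\psi_j$ on $X$,*

$$\mathcal N_j\le C\Big(d+1+\frac{\beta^2}{\mu_0^2}+\frac{w^2}{\mu_0\,\mathrm{tol}}\Big)\Big(\frac\Delta{\mathrm{tol}}+\ell^3\Big),\qquad\ell=1+\log\Big(\kappa+\frac{L^2}{\mu_0\,\mathrm{tol}}\Big).$$

*(iii) Let $\mathrm{tol}=0$, and suppose the algorithm does not stop. Suppose that an accumulation point $x^*$ of $\{\hat x_n\}$ satisfies, for some $\theta>0$,*

$$2\theta\big(\psi(x)-\psi(x^*)\big)\le\operatorname{dist}(0,\partial\psi(x))^2\qquad\text{for all }x\text{ near }x^*.\tag{4.3}$$

*Put $\chi=\kappa(4+32\bar\mu/\theta)$. Then $\hat x_n\to x^*$. For $j=1,2$ and every profile $(d,\beta,0)$ of $\psi_j$ on $X$, in particular for $(N,0,0)$, there is $C_0<\infty$ such that for all $n$,*

$$\psi(\hat x_n)-\psi(x^*)+\|\hat x_n-x^*\|^2\le C_0\exp\Big(-\frac{\mathcal N_j(n)}{C\chi\,(d+1+\beta^2/\mu_0^2)}\Big).$$

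*Proof* (i) If the algorithm stops, then $\hat g=0$ or $\delta=0$, and $\hat x$ is stationary by Lemma 3.2. Otherwise, by Lemma 3.1(ii), the last run is infinite.

We claim that this run contains infinitely many reduction steps. If not, $\sigma$ is eventually constant. Each later serious step then decreases $\psi$ by at least $25\sigma/2$, so there are finitely many of them. All remaining steps are null, and $P\to\infty$ by Lemma 4.1. This contradicts Lemma 4.3(i).

Hence $\sigma\to0$, and $\delta\to0$ along the reduction steps. If the center is eventually constant, it is stationary by Lemma 3.2 and the closedness of the graph of $\partial\psi$.

If there are infinitely many serious steps, every center is the center of some serious step. The values of $\delta$ at these steps have sum at most $2\Delta$, so they tend to zero. Lemma 3.2 and closedness again give the claim.

(ii) Apply (3.2) to both terms with the profile $(0,0,L)$. Together with $\mu\le\bar\mu$, this shows that there are $O(\ell)$ runs.

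Whenever Step 3 is reached, $\mathrm{tol}/100<\sigma\le2L^2/\mu_0$. So each run has $O(\ell)$ reduction steps, and $\lambda(\sigma)=O(\ell)$.

Let $\Delta'$ be the decrease of $\psi$ during a given run. Its serious steps satisfy $\sum q_n^2\le200\Delta'/\mathrm{tol}$. Apply (4.2) from the first iteration of the run to any of its null or serious steps, and use Lemma 4.3(i). The run makes at most

$$CK_j\big(\Delta'/\mathrm{tol}+\ell^2\big)$$

calls to oracle $j$. In particular, every run is finite and the algorithm stops. The decreases $\Delta'$ add up to at most $\Delta$. Summing over the runs and bounding $K_j$ by (3.2), now with the given profile, proves (ii).

(iii) Put $\Delta_n=\psi(\hat x_n)-\psi(x^*)$. This sequence decreases to zero. Let (4.3) hold within distance $2\eta$ of $x^*$. Choose $\eta'\in(0,\eta]$ so that $\psi-\psi(x^*)\le\chi\mu_0\eta^2$ within distance $\eta'$ of $x^*$. We claim that

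$$\Delta_n\le\chi\delta_n\qquad\text{whenever }\|\hat x_n-x^*\|\le\eta'.\tag{4.4}$$

This is clear if $\delta_n>\mu_0\eta^2$. Otherwise, (4.3) applies to the point $\bar x$ of Lemma 3.2 and gives $\Delta_n\le4\kappa\delta_n+32\kappa\bar\mu\delta_n/\theta$.

A serious step from such a center satisfies

$$\Delta_{n+1}\le\Big(1-\frac1{2\chi}\Big)\Delta_n,\qquad\|p\|^2\le\frac{\delta_n}{2\mu}\le\frac{\Delta_n}{\mu_0}.$$

As long as the centers stay within $\eta'$ of $x^*$, the lengths of all steps from iteration $n$ on therefore sum to at most $4\chi\sqrt{\Delta_n/\mu_0}$.

Choose $n$ in the last run with $\|\hat x_n-x^*\|+4\chi\sqrt{\Delta_n/\mu_0}\le\eta'$. By induction, all later centers stay within $\eta'$ of $x^*$. They converge to $x^*$, and from then on

$$\|\hat x_n-x^*\|\le4\chi\sqrt{\Delta_n/\mu_0}.\tag{4.5}$$

Let $n_0<n_1<\cdots$ be the subsequent reduction steps, so that $\sigma_{n_s}=4^{-s}\sigma_{n_0}$. By (4.4), $\Delta_{n_s}\le25\chi\sigma_{n_s}$. The serious steps between $n_s$ and $n_{s+1}$ use the level $\sigma_{n_s}/4$, so they satisfy $\sum q_n^2\le200\chi$. Also $P_{n_s}\le12\lambda(\sigma_{n_0})+9s$ by Lemma 4.3(i). Hence (4.2) gives

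$$\mathcal N_j(n_s)\le C_1+C\chi K_js,$$

with $C_1$ independent of $s$.

For $n_s\le n<n_{s+1}$, we have $\Delta_n\le25\chi\sigma_{n_0}4^{-s}$ and $\mathcal N_j(n)\le C_1+C\chi K_j(s+1)$. Eliminate $s$, and use (3.2) and (4.5). The finitely many earlier iterations are absorbed in $C_0$. □

**Corollary 4.1** *Let $\rho,\epsilon>0$. Let $f$ and $h$ be $L$-Lipschitz, let $h$ be $\rho$-weakly convex, and let $\psi(x^0)-\inf\psi\le\Delta$. Run Algorithm 1 with $\mu_0=4\rho$ and $\mathrm{tol}=\epsilon^2/(256\rho)$. Then its last center is $\epsilon$-stationary. For $j=1,2$ and every profile $(d_j,2\rho,w_j)$ of $\psi_j$ on $\mathbf R^N$,*

$$\mathcal N_j\le C\Big(d_j+1+\frac{w_j^2}{\epsilon^2}\Big)\Big(\frac{\rho\Delta}{\epsilon^2}+\log^3\Big(e+\frac L\epsilon\Big)\Big).$$

*Proof* Here $\bar\mu=\mu_0$ and $\kappa=1$. Apply Lemma 3.2 and Theorem 4.1(ii). □

**Remark 4.1** We list the leading terms in some special cases of Corollary 4.1.

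- If $f$ and $h$ have Lipschitz constants $L_f,L_h\ge\epsilon$, then $\mathcal N_1=O(L_f^2\rho\Delta/\epsilon^4)$ and $\mathcal N_2=O(L_h^2\rho\Delta/\epsilon^4)$. Treating the sum as one function gives the factor $(L_f+L_h)^2$ for both.
- In Example 1, take $\rho=\beta$ and $d=\lceil L_h/\epsilon\rceil$ in (2.1). For $\epsilon\le L_h$, this gives $\mathcal N_2=O(L_h\rho\Delta/\epsilon^3)$, whatever $N$, $M$ and $f$ are.
- In Example 2, if $\lambda\nabla c_i$ is $\rho$-Lipschitz for each $i$, then $\mathcal N_2=O(m\rho\Delta/\epsilon^2)$.
- In Example 3, $\mathcal N_1=O(d\rho\Delta/\epsilon^2)$.

## 5 Lower bounds

In this section we show that neither count in Corollary 4.1 can be improved in general. Let $\mathcal F$ be the class of all problems (1.1), in all dimensions and with all choices of subgradient oracles, that have the following properties:

- $f$ and $h$ are $L$-Lipschitz, and $h$ is $\rho$-weakly convex;
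- $\psi(0)-\inf\psi\le\Delta$;
- $\psi_j$ has the profile $(d_j,2\rho,w_j)$ on $\mathbf R^N$ for $j=1,2$.

Put

$$D_j=\min\{d_j+w_j^2/\epsilon^2,\ L^2/\epsilon^2\}.$$

**Theorem 5.1** *There is an absolute constant $c>0$ with the following property. Fix $j\in\{1,2\}$, and suppose $d_j\ge3$, $\epsilon^2\le c\rho\Delta$ and $\rho\Delta\le L^2$. Consider a randomized method that is given the other term completely and makes at most $T$ calls to oracle $j$. If, on every problem in $\mathcal F$, it returns an $\epsilon$-stationary point with probability at least $1/2$, then*

$$T\ge c\,D_j\,\rho\Delta/\epsilon^2.$$

Suppose these hypotheses hold for both $j$, and also $\rho\Delta/\epsilon^2\ge\log^3(e+L/\epsilon)$. Apply Corollary 4.1 with the better of the profiles $(d_j,2\rho,w_j)$ and $(0,2\rho,L)$. It shows that Algorithm 1 attains both lower bounds simultaneously, up to an absolute factor. By contrast, a method that always calls the two oracles together needs, in the worst case, order $\max\{D_1,D_2\}\rho\Delta/\epsilon^2$ calls to each.

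For $f=0$ and no restriction on the profile, the bound is due to Li and Pan [16], who allow larger gaps and a stronger oracle. Our construction is different, because it must control the profile. It uses the chain and random rotation technique of [3], a radial cutoff as in [7, 16], and the guessing of hidden signs as in [2].

### 5.1 The hard functions

Fix integers $s,m\ge1$ and sign vectors $b^0,\dots,b^{s-1}\in\{\pm1\}^m$. For $t\in\mathbf R^s$ and $0\le k<s$, let

$$E_k(t)=(5-|t_k|)_+^2+\sum_{l>k}(|t_l|-1)_+^2,$$

where the first term is omitted for $k=0$. The open sets $\{E_k<4\}$ are pairwise disjoint.

Let $\Gamma:\mathbf R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define

$$\Xi(t)=3-\sum_{k=0}^{s-1}\Gamma(4E_k(t))\,t_{k+1},\qquad\gamma(t)=6\sum_{k=0}^{s-1}\Gamma(E_k(t))\,b^k\in\mathbf R^m.$$

Near any point, at most one term of each sum is nonzero. Hence $1\le\Xi\le5$ and $|\gamma_l|\le6$. For the same reason, an absolute constant $B\ge1$ bounds the norms and the Lipschitz constants of $\nabla\Xi$ and of all $\nabla\gamma_l$.

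Let $\phi(0)=0$ and $\phi'(\tau)=(\min\{|\tau|-1,\,5-|\tau|\})_+$, so that $|\phi|\le4$. For $y\in\mathbf R^m$, put

$$F(t,y)=-4B\sum_{k=1}^s\phi(t_k)+\max\big\{\Xi(t),\ \|\sqrt m\,y-\gamma(t)\|_\infty\big\}.$$

We call $|\sqrt m\,y_l-\gamma_l(t)|$ the $l$th *wall*.

Let $\Lambda=60B(\sqrt s+\sqrt m)$. Let $\Omega(z)=\frac12\|z\|^2$ for $\|z\|\le4\Lambda$, and $\Omega(z)=4\Lambda\|z\|-8\Lambda^2$ otherwise. Given a matrix $U\in\mathbf R^{(N-m)\times s}$ with orthonormal columns $U_k$, define for $z=(x,y)\in\mathbf R^N$

$$\Psi(z)=\max\big\{F(U^Tx,y),\ \Omega(z)-\Lambda^2\big\}.$$

**Lemma 5.1** *The function $\Psi$ has the following properties.*

*(i) It is $4\Lambda$-Lipschitz and $5B$-weakly convex, and $\Psi(0)-\inf\Psi\le22Bs$. It has the profiles $(2m+1,5B,0)$ and $(2,5B,2B\sqrt m)$.*

*(ii) For $\|z\|\ge3\Lambda$, only the second term of the maximum is active. The function $\Psi+5B\Omega$ is convex.*

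*(iii) If $\operatorname{dist}(0,\partial\Psi(z))\le1/10$, then $\|z\|<3\Lambda$ and $|\langle U_s,x\rangle|\ge3$.*

*Proof* (i) $\Psi$ is a maximum of $2m+2$ functions whose gradients are $5B$-Lipschitz and bounded by $4\Lambda$. At $z$, each of these gradients is within $B+\sqrt m$ of the span of $\nabla\Omega(z)$ and the gradient of $\sum_k\phi(\langle U_k,x\rangle)$. Finally, $\Psi(0)=6$ and $F\ge-16Bs$.

(ii) We have $F\le\Lambda^2/2+\sqrt m\|z\|$. For $\|z\|\ge3\Lambda$ we have $\Omega(z)\ge\frac32\Lambda\|z\|$, which gives the first claim. Thus $\Psi+5B\Omega$ is convex on the open ball of radius $4\Lambda$, and it equals a convex function on $\{\|z\|>3\Lambda\}$. Being locally convex, it is convex.

(iii) Write $\phi'(t)=(\phi'(t_k))_k$. A subgradient $g=(g_t,g_y)$ of $F$ has the form

$$g_t=-4B\phi'(t)+\pi_0\nabla\Xi-\sum_{l=1}^m\pi_l\varsigma_l\nabla\gamma_l,\qquad g_y=\sqrt m\,(\pi_l\varsigma_l)_l.$$

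Here $\pi$ is a probability vector supported on the active terms. The sign $\varsigma_l$ is that of $\sqrt m\,y_l-\gamma_l$, which is nonzero on an active wall because $\Xi\ge1$.

We first show that

$$|t_s|<3\quad\Longrightarrow\quad\|g\|\ge1/\sqrt2.\tag{5.1}$$

If $\|\phi'(t)\|\ge1/2$, then $\|g_t\|\ge2B-B\ge1$. Otherwise, let $k<s$ be the last index with $|t_k|\ge3$, or $k=0$ if there is none. Then $E_k(t)\le\|\phi'(t)\|^2<1/4$. Near $t$, therefore, $\Xi=3-t_{k+1}$ and $\gamma$ is constant. Hence $(g_t)_{k+1}\le-\pi_0$ and $\|g_y\|\ge1-\pi_0$, which proves (5.1).

Next, $g_t$ vanishes in all coordinates with $|t_l|>5$, and $\langle g_y,y\rangle\ge\sum_l\pi_l\varsigma_l\gamma_l\ge-6$. Hence

$$\langle g,(t,y)\rangle\ge-5\sqrt s\,\|g\|-6.\tag{5.2}$$

Now let $\pi'\nabla\Omega(z)+(1-\pi')(Ug_t,g_y)$ be a subgradient of $\Psi$ with norm at most $1/10$. By (ii), $\|z\|<3\Lambda$. If $\pi'=0$, apply (5.1).

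If $\pi'>0$, the second term of the maximum is active. Since $F\ge-\Lambda^2/2$, this forces $\|\nabla\Omega(z)\|=\|z\|\ge\Lambda$. Put $a=\pi'\|z\|$ and $a'=(1-\pi')\|g\|$. The inner product with $z/\|z\|$ and (5.2) give $a\le\frac15+\frac{a'}{10}$, and the triangle inequality gives $a'\le\frac1{10}+a$. So $a'\le1/3$ and $\pi'\le a/\Lambda<1/100$. Thus $\|g\|<1/\sqrt2$, and (5.1) applies again. □

### 5.2 The number of calls

For $\Psi$ we use the oracle that returns the gradient of the first active piece, in the order: $\Omega-\Lambda^2$, then the piece of $F$ containing $\Xi$, then the walls $1,\dots,m$.

**Lemma 5.2** *Let $U$ be Haar distributed and let the signs $b^k_l$ be independent and uniform. For given $s,m,T$, let $N$ be sufficiently large. Then a method making at most $T$ calls to $\Psi$ returns a point within distance $1$ of $\{z:\operatorname{dist}(0,\partial\Psi(z))\le1/10\}$ with probability at most $\frac18+\frac{2T}{sm}$.*

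*Proof* Fix the random seed of the method. We run it against a simulator that exposes the data gradually. At stage $k$, the exposed data are $U_1,\dots,U_k$, the vectors $b^0,\dots,b^{k-1}$, and some entries of $b^k$. The initial stage is $0$, and at stage $s$ everything is exposed.

Call $z=(x,y)$ *typical* at stage $k$ if $\|z\|>3\Lambda+1$, or if $|\langle U_l,x\rangle|<1$ for all $l>k$. The simulator answers each query as if it were typical. For $\|z\|\ge3\Lambda$, the answer is given by $\Omega$.

Consider a typical query with $\|z\|<3\Lambda$ at a stage $k<s$, and let $t=U^Tx$. Near $t$, the terms $\phi(t_l)$ and the summands of index $l$ in $\Xi$ and $\gamma$ vanish for all $l>k$. Also, $E_0,\dots,E_k$ do not depend there on $t_l$ for $l>k$. So the answer involves unexposed data only through $b^k$ and through the term $\Gamma(4E_k)t_{k+1}$.

Let $v_l$ be the value of the $l$th wall if $b^k_l$ is exposed, and the larger of its two possible values otherwise. The simulator takes the smallest $l$ that maximizes $v_l$. If $b^k_l$ is exposed, the search ends. Otherwise it exposes $b^k_l$, updates $v_l$ and repeats.

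This search finds the first maximal wall. Each exposure leaves $v_l$ unchanged with conditional probability at least $1/2$, and in that case the search ends. So a query exposes at most two signs in expectation.

If all of $b^k$ is now exposed, the simulator exposes $U_{k+1}$, answers the query, and passes to stage $k+1$. Otherwise it can answer without $U_{k+1}$, for the following reason.

- If $E_k(t)>1$, the term $\Gamma(4E_k)t_{k+1}$ vanishes near $t$.
- If $E_k(t)\le1$, the two possible values of $\gamma_l$ differ by $12$ for an unexposed $l$. Then $v_l\ge6$, so the maximal wall exceeds $\Xi$, and $\Xi$ is inactive.

Every query, and the output, is a function of the data exposed before it. Given these data, each unexposed $U_l$ is uniform on the unit sphere of a subspace of dimension at least $N-m-s$. By Markov's inequality for $\langle U_l,x\rangle^2$, the probability that one of these points is not typical is at most

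$$\frac{(T+1)\,s\,(3\Lambda+1)^2}{N-m-s},$$

which is at most $1/8$ for large $N$.

If all of them are typical, the simulated and true executions coincide. By Lemma 5.1(iii), a successful output has $\|z\|\le3\Lambda+1$ and $|\langle U_s,x\rangle|\ge2$. Since it is typical, $U_s$ must have been exposed, and hence all $sm$ signs. By Markov's inequality, this has probability at most $2T/(sm)$. □

*Proof of Theorem 5.1* For $j=2$, take $(f,h)=(0,\Psi)$. For $j=1$, take $(f,h)=(\Psi+5B\Omega,\,-5B\Omega)$, where $f$ is convex by Lemma 5.1(ii). In both cases $\psi=\Psi$. The other term does not depend on $U$ or on the signs, and oracle $j$ is equivalent to the oracle for $\Psi$.

Both terms are $24B\Lambda$-Lipschitz, and $h$ is $5B$-weakly convex. The term $\psi_j$ has the profiles of Lemma 5.1(i) with $10B$ in place of $5B$. The other term has the profile $(0,5B,0)$.

Replace each term $\varphi$ by

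$$z\mapsto\frac{500B\epsilon^2}\rho\,\varphi\Big(\frac{\rho z}{50B\epsilon}\Big).$$

This multiplies subgradients by $10\epsilon$ and curvature constants by $\rho/(5B)$. The scaled problem belongs to $\mathcal F$ provided that

$$11000B^2s\epsilon^2\le\rho\Delta,\qquad240B\Lambda\epsilon\le L,$$

and either $2m+1\le d_j$ or $20B\sqrt m\,\epsilon\le w_j$.

For a sufficiently small absolute constant $c_1\in(0,1/3]$, these conditions hold with

$$s=\Big\lfloor\frac{c_1\rho\Delta}{\epsilon^2}\Big\rfloor,\qquad m=\Big\lfloor\min\Big\{\max\Big\{\frac{d_j}3,\frac{c_1w_j^2}{\epsilon^2}\Big\},\ \frac{c_1L^2}{\epsilon^2}\Big\}\Big\rfloor.$$

Here we used $\rho\Delta\le L^2$ and $d_j\ge3$. If $c\le c_1$, then $s,m\ge1$, and so $s\ge c_1\rho\Delta/(2\epsilon^2)$ and $m\ge c_1D_j/4$.

An $\epsilon$-stationary point of the scaled problem corresponds to a successful output in Lemma 5.2. Therefore $\frac12\le\frac18+\frac{2T}{sm}$, that is, $T\ge3sm/16$. This proves the theorem with $c=c_1^2/50$. □

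## 6 Conclusions

We have given a two-model proximal bundle method for the sum of a convex function and a lower-$C^2$ function. It converges under the compactness assumption of [21] without any threshold condition. Under (4.3), it converges linearly in the number of oracle calls. Each oracle is called as often as the nonsmoothness of its own term requires, and in the parameter range of Sect. 5 both counts are optimal at the same time.

The results count oracle calls only. The subproblem (2.3) is more expensive than a quadratic program, it is assumed to be solved exactly, and no numerical experiments are reported. The optimal constants in the dependence on $\rho$ are obtained only when $\mu_0$ is of order $\rho$. We do not know whether the separation extends to many summands without a factor depending on their number.
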